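# The Efficient Frontier of Multi-Objective Ride-Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the size of the efficient frontier of the ride-matching problem with three objectives: platform revenue, pick-up distance, and service quality. The frontier is that of the convex hull of all attainable objective vectors, and the matching scenarios are exogenous. For general bipartite matching, such a frontier can have superpolynomially many vertices even with two objectives. We show that this cannot happen when revenue depends only on the passenger, the service score depends only on the driver, and both are nonnegative. Over $T$ periods, each with at most $N$ passengers and $M$ drivers, the frontier has $O(T^2NMm^2)$ vertices, where $m=\min(N,M)$. If the number of served passengers is added as a fourth objective, the single-period frontier has $O(NMm^3)$ vertices. Both orders are attained with Euclidean pick-up distances. Hence the entire frontier can be computed in strongly polynomial time. Moreover, under i.i.d. scenarios, the number of batches needed to back-test all fixed weights on the three objectives grows at most logarithmically with the market size.

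*Key words*: Multi-objective Optimization; Ride-Matching; Efficient Frontier; Parametric Assignment

## 1. Introduction

A ride-sourcing platform that matches a batch of passengers to a batch of drivers cares about the revenue it collects, the distance its drivers travel to pick-ups, and the quality of the drivers it dispatches. Lyu et al. (2019) proposed an adaptive matching (AM) policy that steers these three objectives toward the point of the efficient frontier nearest to a given target. In each period, the policy maximizes a weighted sum of the objectives, with weights given by accumulated debts. It never constructs the frontier, whose enumeration those authors regard as computationally challenging.

A platform that has yet to choose its target, however, would like to see the whole frontier. Whether it can do so depends on how many different matchings become optimal as the weights vary. Example 1 shows how this number grows.

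**Example 1.** In one district, a driver is 0.5 km from a passenger with revenue 10 and 1.5 km from a passenger with revenue 30. In another, a passenger is 0.5 km from a driver with score 80 and 1.0 km from a driver with score 90. Put weight 1 on saved distance. The first district changes its decision when the weight on revenue passes $1/20$, and the second when the weight on service passes $1/20$. The frontier has four vertices, so the trade-offs in separate districts multiply. ■

In a connected market the trade-offs also interact, because serving one more passenger may reassign a long chain of drivers. How large can the frontier then become? The general theory is discouraging: two arbitrary pair-dependent objectives can already produce $n^{\Omega(\log n)}$ vertices in a market with $n$ participants. The objectives of Lyu et al. (2019) have a special form, though. One belongs to the passenger, one to the driver, and only one to the pair. We show that, for objectives of this form, interaction costs at most a constant factor over the worst case of separate districts.

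Write $m=\min(N,M)$, where $N$ and $M$ bound the numbers of passengers and drivers in a period. Our contributions are as follows.

1. For nonnegative revenues and scores, arbitrary pick-up distances and arbitrary compatibility graphs, the $T$-period frontier has $O(T^2NMm^2)$ vertices (Theorem 1). The bound does not depend on the numerical data.
2. Lyu et al. (2019) suggest the number of served passengers as a further objective. With it, the single-period frontier has $O(NMm^3)$ vertices (Theorem 2).
3. Both bounds are tight for passengers and drivers located in the plane (Theorem 3). For a single batch with $N=M=n$, the worst cases are thus $\Theta(n^4)$ and $\Theta(n^5)$.
4. We obtain a strongly polynomial algorithm for the whole frontier, and a uniform guarantee for back-testing weights under i.i.d. scenarios (Corollaries 1 and 2).

Section 2 discusses earlier work and Section 3 sets up the problem. Sections 4 and 5 prove the upper bounds, and Section 6 constructs the worst-case markets. Section 7 derives the implications, and Section 8 concludes.

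## 2. Literature Review

Our question connects three lines of research.

**Parametric Matching.** Parametric shortest paths can have $n^{\Omega(\log n)}$ breakpoints (Carstensen 1983, Mulmuley and Shah 2001). This lower bound carries over to bipartite matching (Hrubeš and Yehudayoff 2021, Dütting et al. 2024).

The closest positive results concern a single parameter. Dütting et al. (2021) proved a tight $O(n^2)$ bound for gross substitutes valuations. Dütting et al. (2024) applied it to matchings with one-sided costs, and Baldwin et al. (2026) extended it to a larger demand type. These results bound the number of changes along a line of weights, and our Claim 1 adapts their rank potential. A bound along lines need not extend to a plane. Source-sink monotone minimum cut has linearly many breakpoints with one parameter, but can have exponentially many cells with two (Allman et al. 2022).

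**Multi-objective Combinatorial Optimization.** Polynomial bounds for any fixed number of objectives are known for polytopes with few edge directions, including matroid polytopes (Onn and Rothblum 2004, Hausbrandt and Ruzika 2025, Michini and Wang 2026), and for global minimum cuts (Aissi et al. 2015). The matching polytope has exponentially many edge directions. The bounds that do cover it, such as those of Berstein and Onn (2008) and the lattice bound of Michini and Wang (2026), are polynomial in the magnitudes of integer coefficients. We know of no earlier polynomial bound, independent of the data, for our three objectives.

**Planar Tilings.** The lattice bounds amount to an area argument: every tile of a projected frontier has area bounded below. With real data the tiles can be arbitrarily thin, so we replace area by quantities that depend only on rankings. Our triangle count is reminiscent of the plabic tilings of Oh et al. (2015), which also arise from points in convex position. Our tilings need not be plabic and contain parallelograms, and we use no result of that theory.

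## 3. Problem Description and Formulation

In period $t=1,\dots,T$, a bipartite graph joins a set $I_t$ of at most $N$ passengers to a set $J_t$ of at most $M$ drivers. Let $\mathcal G$ be the disjoint union of these graphs. A *plan* is a matching in $\mathcal G$, identified with its incidence vector $x\in\{0,1\}^{\mathcal G}$.

Passenger $i$ has revenue $r_i\ge0$, driver $j$ has score $s_j\ge0$, and the pair $(i,j)$ has a real value $c_{ij}$. In Lyu et al. (2019), $c_{ij}=d_m-d_{ij}$ is the saved pick-up distance, where $d_m>3$ is a constant and pairs more than 3 km apart are excluded. The objectives are
$$
h_1(x)=\sum r_ix_{ij},\quad h_2(x)=\sum c_{ij}x_{ij},\quad h_3(x)=\sum s_jx_{ij},\quad h_4(x)=\sum x_{ij}.
$$
For $K=3,4$, the *attainable region* is
$$
\mathcal P_K:=\operatorname{conv}\{(h_1(x),\dots,h_K(x)) : x\text{ is a plan}\}.
$$
Normalizing the objectives or dividing by $T$ only rescales it. Its Pareto-optimal boundary is the *efficient frontier*. We count vertices, that is, the objective vectors singled out by some weighted sum. We do not count nondominated plans that lie below the convex hull, since a mixture of plans dominates them. Our upper bounds cover all vertices of $\mathcal P_K$, efficient or not.

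Two reductions apply to the upper bounds.

First, the number of vertices cannot decrease under a sufficiently small perturbation of the data. Indeed, choose an exposing weight vector for each vertex. After the perturbation, these vectors expose faces near the old vertices, and such faces are disjoint. We may therefore assume that the instance is *generic*: all $r_i,s_j$ are positive, and the numbers $r_i,s_j,c_{ij}$ are algebraically independent over $\mathbb Q$. Distinct plans then have distinct values of $h_2$.

Second, each vertex is exposed by an open set of weights, hence by one with $w_2\neq0$. Call a vertex *upper* if it is exposed with $w_2=1$. Since $c$ may be replaced by $-c$, it suffices to bound the number of upper vertices and double the result.

For $\theta=(w_1,w_3)\in\mathbb R^2$, define linear maps on $\mathbb R^{\mathcal G}$ by
$$
a(x):=(h_1(x),h_3(x)),\qquad f_\theta(x):=h_2(x)+\theta\cdot a(x).
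$$

**Lemma 1.** *In a generic instance the following hold.*

*(a) If a subspace $L$ is spanned by rational vectors and some $f_\theta$ vanishes on $L$, then $a$ is injective on $L$.*

*(b) If $\delta,\delta'$ are nonzero $\{0,\pm1\}$-vectors with $f_\theta(\delta)=f_\theta(\delta')=0$ for all $\theta$ in a segment of positive length, then $\delta'=\pm\delta$.*

*Proof.* The kernel of $a$ on $L$ has a basis with entries in the field $\mathbb Q(r,s)$. Any vector $y$ in this kernel satisfies $\sum c_{ij}y_{ij}=0$. The $c_{ij}$ are linearly independent over $\mathbb Q(r,s)$, so the kernel is trivial.

For (b), apply (a) to the span of $\delta$ and $\delta'$. Its image under $a$ is orthogonal to the segment, so the span is one-dimensional. ■

## 4. The Frontier with Three Objectives

We project the upper boundary of $\mathcal P_3$ onto the revenue–service plane and count the resulting tiles. Two auxiliary facts, Claims 1 and 2, are proved at the end of the section.

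Let $X$ be the convex hull of the plans, and let $X_\theta$ be its face maximizing $f_\theta$. The sets $a(X_\theta)$ form a face-to-face tiling of the polygon $Q=a(X)$, whose vertices correspond to the upper vertices of $\mathcal P_3$.

By Lemma 1(a), $a$ is injective on each $X_\theta$. Thus each vertex of the tiling is a single plan, and each tile is an affine copy of a two-dimensional face of $X$. Such a face projects injectively onto some two coordinates, where its vertices become corners of the unit square. Every tile is therefore a triangle or a parallelogram.

Next, consider an edge of the tiling, joining plans $x$ and $x'$. Their symmetric difference is connected, since otherwise switching one component would give two other plans with the same midpoint. It is not a cycle, since $a(x)\ne a(x')$. So it is an alternating path within one period.

To record its ends, put $z_i(x)=1$ for served passengers, $z_j(x)=-1$ for dispatched drivers, and $z_v(x)=0$ for all other participants. Assign to the participants the points
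$$
a_i:=(r_i,0),\qquad a_j:=(0,-s_j).
$$
Then $a(x)=\sum_v z_v(x)a_v$ and $\sum_v z_v(x)=0$. Hence $z(x')-z(x)=e_v-e_u$, where $u,v$ are the ends of the path and $e_u,e_v$ are unit vectors. We call the move from $x$ to $x'$ a *step* $u\to v$. It changes $a$ by $a_v-a_u$.

In each period, number the passengers $1,2,\dots$ by decreasing revenue, and continue with the drivers by increasing score. The points $a_v$ then appear in counterclockwise order on the boundary of a triangle with corners $(R,0)$, $(0,0)$, $(0,-R)$, for large $R$. This is where nonnegativity is used. Define an antisymmetric bilinear form by
$$
\Omega(e_u,e_v):=\operatorname{sgn}(v-u)
$$
when $u,v$ belong to the same period, and $\Omega(e_u,e_v):=0$ otherwise. This form will play the role of area.

**Lemma 2.** *If $Q$ is two-dimensional, the tiling has at most $24TNM$ triangles and at most $16TNM$ boundary edges.*

*Proof.* Give each tile the weight $\sum\Omega(z(x),z(x'))$, summed over its counterclockwise steps $x\to x'$. Let $\alpha,\beta$ be the changes in $z$ along the two sides leaving one corner, in counterclockwise order.

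A parallelogram has weight $2\Omega(\alpha,\beta)$, which is nonnegative by Claim 2. A triangle has weight $\Omega(\alpha,\beta)$. Its third side $\beta-\alpha$ is also a step, so $\alpha$ and $\beta$ share a participant, and Claim 2 shows that the weight is 1.

When all weights are added, the interior edges cancel. The number of triangles is thus at most
$$
\sum_{\text{boundary steps }u\to v}\big|\Omega(z,e_v-e_u)\big|,\tag{1}
$$
where $z$ is the vector before the step. Each term satisfies
$$
\big|\Omega(z,e_v-e_u)\big|=\Big|\sum_p z_p\big(\operatorname{sgn}(v-p)-\operatorname{sgn}(u-p)\big)\Big|\le\min\{2|u-v|,\,4m\},\tag{2}
$$
because $p$ ranges over one period, in which at most $2m$ entries of $z$ are nonzero.

The boundary of $Q$ consists of two walks on which $h_1$ is strictly monotone, and at most two vertical walks. Fix a period $t$.

On a walk of the first kind, every step has a passenger as an end. Apply Claim 1 with $d=(\pm1,0)$ and $S=I_t$. The walk has at most $4mN$ steps in period $t$. A step between two passengers has $\varphi(v)-\varphi(u)=2|u-v|$, so by (2) these steps contribute at most $4mN$ to (1). The remaining steps join a passenger and a driver. They all change the size of the period's matching in the same direction, and no other step changes it. There are at most $m$ of them, contributing at most $4m^2$.

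On a vertical walk, every step joins two drivers. Claim 1 with $d=(0,\pm1)$ and $S=J_t$ bounds both the number of steps in period $t$ and their contribution by $4mM$.

In total, each period contributes at most $8mN+8m^2+8mM\le24NM$ to (1), and has at most $8mN+8mM\le16NM$ boundary steps. ■

**Theorem 1.** *Suppose that revenues and scores are nonnegative. For any compatibility graphs and any pair values $c_{ij}$, the region $\mathcal P_3$ has at most $400\,T^2NMm^2$ vertices.*

*Proof.* If $Q$ is a point or a segment, the tiling is a single walk, and Claim 1 bounds its length by $4TNM$. Assume now that $Q$ is two-dimensional. Let $n_3$, $n_4$ and $n_\partial$ be the numbers of triangles, parallelograms and boundary edges.

Join the parallelograms into maximal strips by passing through opposite sides. Each parallelogram lies in two strips. The sides crossed by one strip are parallel. Take $d$ orthogonal to them and pointing along the strip. Then $d\cdot a$ strictly increases along either rail of the strip, so the strip cannot close up. Both of its ends lie on a triangle or on the boundary. By Lemma 2, the number of strips is at most
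$$
(3n_3+n_\partial)/2\le44TNM.
$$

Call a participant *short* if it is a passenger and $N\le M$, or a driver and $N>M$. Each period has at most $m$ short participants. By Claim 1, a rail has at most $4Tm^2$ steps with a short end.

All steps without a short end are parallel to the same coordinate axis. Every parallelogram therefore has a pair of opposite sides with a short end. Charge it to the strip in which these sides lie on the rails. This gives
$$
n_4\le44TNM\cdot4Tm^2=176\,T^2NMm^2.
$$

By Euler's formula, the tiling has $1+n_3/2+n_4+n_\partial/2\le200\,T^2NMm^2$ vertices. Doubling completes the proof. ■

It remains to establish the two claims.

**Claim 1.** *Consider a walk in the tiling along which $d\cdot a$ strictly increases, for some $d\in\mathbb R^2$. Let $S$ be a set of participants of period $t$, and put $\varphi(v):=\sum_{p\in S}\operatorname{sgn}(d\cdot a_v-d\cdot a_p)$. Over the steps $u\to v$ of period $t$, the differences $\varphi(v)-\varphi(u)$ are nonnegative and sum to at most $4m|S|$. The difference is at least 1 whenever $u$ or $v$ belongs to $S$.*

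*Proof.* Each step has $d\cdot a_v>d\cdot a_u$. So no summand of $\varphi$ decreases, and the summand with $p=u$ or $p=v$, if present, increases by 1.

The sum of the differences telescopes to the total change in $\sum_v\varphi(v)z_v$, taken over the participants of period $t$. For every plan, this quantity has absolute value at most $2m|S|$. ■

**Claim 2.** *If the steps $p\to q$ and $u\to v$ satisfy $\det(a_q-a_p,\,a_v-a_u)>0$, then $\Omega(e_q-e_p,\,e_v-e_u)\ge0$. The value is 1 if the steps share a participant.*

*Proof.* Steps in different periods give 0, so consider a single period. Reversing a step, or interchanging the two steps, negates both the determinant and the value of $\Omega$. It suffices to show that the two never have opposite signs, and that $|\Omega|=1$ when exactly one participant is shared.

If one participant is shared, we may take $u=p$. The value is
$$
\operatorname{sgn}(q-p)+\operatorname{sgn}(v-q)+\operatorname{sgn}(p-v).
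$$
It equals 1 if $p,q,v$ are in cyclic order and $-1$ otherwise. The determinant is twice the signed area of the triangle $a_pa_qa_v$. Since the points are numbered counterclockwise on a convex curve, it has the same sign or is zero.

If the four participants are distinct, we may take $p<q$, $u<v$ and $p<u$. The value is $\operatorname{sgn}(v-q)-\operatorname{sgn}(u-q)$. It equals 2 if $p<u<q<v$ and 0 otherwise. In the former case, the determinant is twice the signed area of the counterclockwise quadrilateral $a_pa_ua_qa_v$, which is nonnegative. ■

## 5. The Frontier with Four Objectives

We now add $h_4$ and take $T=1$. We remove the fourth weight from the problem by following the optimal matchings of all sizes simultaneously. The effect of a change in these matchings is described by Claim 3, at the end of the section.

Let $\nu\le m$ be the largest size of a matching. For $0\le k\le\nu$, let $F_k(\theta)$ be the maximum of $f_\theta$ over matchings of size $k$. The linearity domains of the convex function $F=\sum_kF_k$ subdivide the $\theta$-plane into open *cells*, one-dimensional *walls*, and *junctions*.

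Within a cell, each $F_k$ has a unique maximizer $x^k$. Each upper vertex of $\mathcal P_4$ is exposed by an open set of weights, so it is the objective vector of some $x^k$ in some cell. We will count these matchings.

We recall two standard facts. The symmetric difference of a smaller and a larger matching contains an augmenting path for the smaller one, and switching this path in both preserves their total value. Applied to sizes $k-1$ and $k+1$, this gives
$$
F_{k-1}+F_{k+1}\le2F_k.\tag{3}
$$
Applied to $x^{k-1}$ and $x^k$, together with uniqueness, it shows that $x^k-x^{k-1}$ is a single augmenting path. If its ends are $i_k$ and $j_k$, we say that these participants *enter at time $k$*. All others enter at time $\infty$.

Within a cell, the *marginal* $g_k=F_k-F_{k-1}$ is affine with gradient $(r_{i_k},s_{j_k})$. These gradients are distinct, so (3) gives $g_1>\dots>g_\nu$ there. Let $\Lambda$ denote the unordered set of these affine functions. For each cell, define
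$$
\begin{aligned}
\Phi_1&:=\#\{(i,i'): r_i>r_{i'},\ i\text{ enters strictly before }i'\},\\
\Phi_3&:=\#\{(j,j'): s_j>s_{j'},\ j\text{ enters strictly before }j'\}.
\end{aligned}
$$
The point $\Phi=(\Phi_1,\Phi_3)$ lies in the box $[0,mN]\times[0,mM]$. Call a junction *mixed* if at least one of its walls is parallel to a coordinate axis.

**Lemma 3.** *The degrees of the mixed junctions sum to at most $8NMm^2$. The walls have at most $4NM$ ends at infinity.*

*Proof.* If there is no junction, the walls are parallel lines. By Claim 3 there are at most $m(N+M)\le2NM$ of them, and we are done.

Otherwise, the gradients of $F$ are the vertices of a tiling of a convex polygon. Its vertices, edges and tiles correspond to cells, walls and junctions. Its boundary edges correspond to unbounded walls. The edge from cell $C$ to cell $C'$ is normal to their common wall and points from $C$ to $C'$.

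Move the vertex of each cell to the lattice point $\Phi$ of that cell. By Claim 3, an edge vector $(\eta_1,\eta_2)$ becomes a positive multiple of $(\operatorname{sgn}\eta_1,\operatorname{sgn}\eta_2)$. This operation weakly preserves the angular order of vectors, and a closed polygon whose edge vectors are sorted by angle is convex. So the boundary of each tile, and the outer boundary, become counterclockwise convex lattice polygons, possibly degenerate.

Signed areas add over tiles. The new areas of the tiles therefore sum to the new area of the outer polygon, which is at most $mN\cdot mM$. The $\ell_1$-perimeter of that polygon is at most $2m(N+M)\le4NM$, which bounds the number of unbounded walls.

The tile of a mixed junction has an axis-parallel edge, say a horizontal one. It also has a non-horizontal edge. Its image thus has a horizontal side of length at least 1 and some height $H\ge1$, hence area at least $H/2$. The tile has at most two horizontal edges and at most $2H$ others. The degree of the junction is therefore at most $4H$, which is at most eight times the new area. ■

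**Theorem 2.** *For $T=1$, any compatibility graph and any pair values $c_{ij}$, the region $\mathcal P_4$ has at most $16\,NMm^3$ vertices.*

*Proof.* Consider a junction that is not mixed. By Claim 3, all cells around it have the same set $\Lambda$. Near the junction, $F_k$ is the sum of the $k$ largest members of $\Lambda$, so the walls are exactly the places where two members agree. Only one pair agrees along any wall, since a second pair would also be interchanged across it. Thus each wall continues straight through the junction, with the same pair.

Join the walls in this way into maximal straight *tracks*. An axis-parallel wall forms a track by itself. Every track has two ends, each at a mixed junction or at infinity. By Lemma 3, there are at most $6NMm^2$ tracks.

Call two distinct matchings of size $k$ *neighbors* if they are the maximizers of $F_k$ on the two sides of some wall. We claim that each track yields at most $m$ pairs of neighbors.

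An axis-parallel wall yields at most one pair for each $k\ge1$. Along any other track, the set $\Lambda$ and the agreeing pair $g,g'$ are fixed. Each other member of $\Lambda$ equals $g$ at no more than one point of the track. So the set of members exceeding $g$ takes at most $m$ values along the walls of the track. This set determines $k$ and the affine pieces of $F_k$ on both sides, which are its sum plus $g$ and its sum plus $g'$. An affine piece determines its matching, and the claim follows.

For each $k$, the matchings $x^k$ arising in the various cells form a connected graph under the neighbor relation. Their total number, over all $k$, is therefore at most $(m+1)+6NMm^3\le8NMm^3$. Doubling completes the proof. ■

**Claim 3.** *Let a wall separate cells $C$ and $C'$, with normal $(\eta_1,\eta_2)$ pointing into $C'$. Then $\Phi(C')-\Phi(C)$ is a positive multiple of $(\operatorname{sgn}\eta_1,\operatorname{sgn}\eta_2)$. If the wall is not axis-parallel, both cells have the same set $\Lambda$, and their orders of the marginals differ by one interchange of consecutive members.*

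*Proof.* Let $x^k$ and $y^k$ be the maximizers in $C$ and $C'$, and let $D=\{k:x^k\ne y^k\}$. This set is nonempty. For $k\in D$, the function $f_\theta(y^k-x^k)$ vanishes along the wall and is positive in $C'$. So $a(y^k-x^k)$ is a positive multiple of $\eta$. By Lemma 1(b), $y^k-x^k$ is the same vector $\delta$ for all $k\in D$.

Fix $k\in D$. Each component of $\delta$ is an alternating path or cycle, and changes the size of $x^k$ by $0$ or $\pm1$. Choose either one component with change 0 or two with opposite changes, and call their sum $\delta'$. The matchings $x^k+\delta'$ and $y^k-\delta'$ have size $k$, and along the wall their values sum to $2F_k$. Both are therefore optimal there. Hence $f_\theta(\delta')=0$ along the wall, and $\delta'=\delta$ by Lemma 1(b). Two cases remain.

*Case 1: $\delta$ has one component.* Since $a(\delta)\neq0$, it is a path that replaces one passenger by another or one driver by another. By symmetry, suppose it replaces passenger $i'$ by passenger $i$. Then $a(\delta)=(r_i-r_{i'},0)$, the wall is axis-parallel, and $\Phi_3$ is unchanged.

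If some $x^l$ with $l\notin D$ served $i'$ but not $i$, the passenger sets of $y^l=x^l$ and $y^k$ would not be nested. So $D$ consists of all $l$ for which $x^l$ serves $i'$ but not $i$. In other words, $i$ and $i'$ trade entry times.

Interchanging $C$ and $C'$ if necessary, assume $r_i>r_{i'}$. The pair $(i,i')$ is counted in $\Phi_1(C')$ but not in $\Phi_1(C)$. A third passenger with revenue between $r_{i'}$ and $r_i$ loses no counted pair, because $i$ moves earlier and $i'$ moves later. Any other third passenger keeps the same number of counted pairs. Thus $\Phi_1$ strictly increases.

*Case 2: $\delta$ has two components.* Write $\delta=\pi-\rho$, where the component $\pi$ increases the size and the component $-\rho$ decreases it. The matchings $x^k+\pi$ and $x^k-\rho$ have sizes $k+1$ and $k-1$. Along the wall, their values sum to $2F_k$. By (3), both are optimal there.

By Lemma 1(b), each of $x^{k+1}$ and $y^{k+1}$ differs from $x^k+\pi$ by $0$ or $\pm\delta$. Neither $x^k+2\pi-\rho$ nor $x^k+\rho$ is a 0/1 vector, so
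$$
x^{k+1}=y^{k+1}=x^k+\pi.
$$
In the same way, $x^{k-1}=y^{k-1}=x^k-\rho$.

Thus the $k$th and $(k+1)$st augmenting paths are $\rho,\pi$ in $C$ and $\pi,\rho$ in $C'$. The path $\rho$ occurs only once in $C$, so $D=\{k\}$. The two marginals are interchanged, and so are the entry times of their passengers and of their drivers. With $i_k,j_k$ taken in $C$, we obtain
$$
a(\delta)=(r_{i_{k+1}}-r_{i_k},\ s_{j_{k+1}}-s_{j_k}),
$$
and $\Phi$ changes by exactly the sign vector of $a(\delta)$. Both coordinates are nonzero, so the wall is not axis-parallel. ■

## 6. Worst-Case Markets

Both upper bounds are attained by separate districts, as in Example 1.

**Theorem 3.** *Let $m\ge4$. Consider participants in the Euclidean plane with a 3 km pick-up radius.*

*(a) For every $T$ and every $d_m>3$, there is an instance with $c_{ij}=d_m-d_{ij}$ in which $\mathcal P_3$ has $\Omega(T^2NMm^2)$ efficient vertices.*

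*(b) For $T=1$, there is an instance with $c_{ij}=-d_{ij}$ in which $\mathcal P_4$ has $\Omega(NMm^3)$ efficient vertices.*

In (b), passing to saved distance replaces $h_2$ by $h_2+d_mh_4$, which leaves the number of vertices of $\mathcal P_4$ unchanged.

*Proof.* Put $p=\lfloor m/4\rfloor$, $q=\lfloor N/2\rfloor$ and $q'=\lfloor M/2\rfloor$, so that $q,q'\ge2p$. Fix $w_2=1$.

(a) In period $t$, the first district has passengers $i=1,\dots,q$ at $(i/q,0)$, with revenue $i/q$. It has drivers $j=1,\dots,p$ at $(b_{j,t}/q,1)$, with score 1, where
$$
b_{j,t}:=(j-1)\Big(1+\frac1p\Big)+\frac{t-1}{pT}\in[0,p).
$$
The pick-up distance is $\ell(i-b_{j,t})\le\sqrt2$, where $\ell(u):=\sqrt{1+(u/q)^2}$. The function $\psi(u):=q\,(\ell(u+1)-\ell(u))$ is strictly increasing, and is positive for $u\ge0$.

Take $w_1=\psi(u)$ with
$$
u=\frac{l-1/2}{pT},\qquad l=1,\dots,pT(q-p).
$$
Moving driver $j$ from passenger $i$ to passenger $i+1$ changes the weighted sum by $(\psi(u)-\psi(i-b_{j,t}))/q$. The number $u+b_{j,t}$ is a non-integer in $(0,q)$, so the driver's unique best passenger is $\lceil u+b_{j,t}\rceil$.

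Within a period, the numbers $b_{j,t}$ are more than 1 apart, so these passengers are distinct. All pair weights are positive. Giving every driver the best passenger is therefore the unique optimum in the district, for every $w_3\ge0$.

The fractional parts of the $b_{j,t}$ run through all multiples of $1/(pT)$ in $[0,1)$. Each increase of $l$ thus moves one driver forward, and the district yields $pT(q-p)$ different plans.

Place a second district far away, with the roles reversed: $q'$ drivers with graded scores and $p$ passengers with revenue 1. It yields $pT(q'-p)$ plans as $w_3$ varies, independently of $w_1$. Every combination is the unique optimum for some positive weights. This gives $p^2T^2(q-p)(q'-p)=\Omega(T^2NMm^2)$ efficient vertices.

(b) Add $p$ isolated pairs with zero revenue and score, at distances $2+l/p$ for $l=1,\dots,p$. The instance still has at most $N$ passengers and $M$ drivers.

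For $w_4>2$, the pair weights in the first two districts are positive, and their optima are as before. An isolated pair is matched exactly when $w_4$ exceeds its distance. The values $w_4=2+(l-1/2)/p$ multiply the number of vertices by $p$. ■

## 7. Implications for Matching Policies

The first consequence is that the frontier can be listed explicitly. Enumerating vertices through a weighted-sum oracle is a standard technique (see Bökler and Mutzel 2015). The new ingredient is the bound on the output.

**Corollary 1.** *For rational data with nonnegative revenues and scores, all vertices and facets of $\mathcal P_3$ and $\mathcal P_4$, together with a plan for each vertex, can be computed in strongly polynomial time for any $T$. For $\mathcal P_3$, this takes $O(T^2NMm^2)$ maximum-weight matching computations.*

*Proof.* Given $w$, maximize $(w\cdot h,h_1,\dots,h_K)$ lexicographically. The Hungarian method does this using only additions and comparisons, and the result is a vertex of $\mathcal P_K$. A constant number of such calls determines the affine hull.

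Now maintain the convex hull of the vertices found, and query the outer normal of any facet not yet confirmed. Each query either finds a new vertex or confirms a facet of $\mathcal P_K$. The number of queries is at most the number of vertices plus the number of facets.

For $K=3$, the number of facets is linear in the number of vertices, and Theorem 1 applies. For $K=4$ it is at most quadratic, and Theorem 2 applies to the union of the periods, viewed as one batch. All normals are determinants of bounded order in sums of the input data, so their encoding lengths are polynomial. ■

For a single batch, the list contains an optimal decision of the AM policy for every debt vector. For $T$ recorded batches, it reduces the search for the best mixture of plans, for any target, to a nearest-point problem over an explicit polyhedron in fixed dimension. It also maximizes any convex function of the objectives over the plans, without the restriction to small integer data in Berstein and Onn (2008).

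The second consequence concerns the calibration of fixed weights by back-testing, which is how the legacy policy in Lyu et al. (2019) was tuned. We follow the counting approach to parameter tuning (see Balcan et al. 2021). For a scenario $\omega$ and $w\in\mathbb R^3$, let $x_w(\omega)$ maximize $w\cdot(h_1,h_2,h_3)$. Break ties by $h_1,h_2,h_3$ in turn, and then by a fixed order of the matchings.

**Corollary 2.** *Let $\omega_1,\dots,\omega_T$ be i.i.d. scenarios, each with at most $N$ passengers and $M$ drivers and with nonnegative revenues and scores. For any measurable performance indicator $g(x,\omega)\in[0,1]$,*
$$
\mathbf E\sup_{w\in\mathbb R^3}\Big|\frac1T\sum_{t=1}^Tg(x_w(\omega_t),\omega_t)-\mathbf E\,g(x_w(\omega),\omega)\Big|\le2\sqrt{\frac{2\log(800\,T^2NMm^2)}{T}}.
$$

*Proof.* Lexicographic maximization separates over periods, so the total objective vector of $(x_w(\omega_t))_{t\le T}$ is a vertex of $\mathcal P_3$. This region is the Minkowski sum of the single-period regions, and a vertex of a Minkowski sum has a unique decomposition. The vertex thus determines the objective vector of every period, and the tie-breaking rule then determines every matching. By Theorem 1, at most $V=400\,T^2NMm^2$ sequences occur as $w$ varies.

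Symmetrization and Massart's lemma (Mohri et al. 2018, Chapter 3) give the following bound. If a class of $[0,1]$-valued functions has at most $V$ restrictions to any $T$ points, its expected uniform deviation is at most $2\sqrt{2\log(2V)/T}$. ■

The indicator $g$ need not be one of the objectives. It may, for example, be a cancellation rate or a measure of fairness among drivers.

## 8. Conclusion

When revenue belongs to passengers and service scores belong to drivers, the efficient frontier of ride-matching has polynomial size. We determined its worst-case order for three objectives over any horizon, and for four objectives in a single batch. In both cases, markets made of separate districts are already worst up to a constant factor.

Our results concern exogenous scenarios, and do not cover the effect of current matches on future supply. The proofs also use the fact that each side of the market carries a single ranking. Whether the frontier stays polynomial when passengers carry two unrelated attributes, such as revenue and waiting time, is a question we leave open.
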